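# Memory for Monitoring Hyperproperties: A Decidable Gap for Two Fragments of Universal HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that receives executions one after another must remember earlier executions to check a hyperproperty. We study how this memory grows with the trace length $n$ for a fixed, universally quantified HyperLTL formula. Our main result covers two fragments: *flat* formulas with two quantifiers, which restrict the use of until, and *subword* formulas with any number of quantifiers. Every such formula either has a monitor that stores $n^{O(\log n)}$ traces and returns observed counterexamples, or forces every monitor, even a randomized one, to use $2^{\Omega(n)}$ bits. It is decidable which case holds. A single algorithm attains the optimal memory between traces up to a factor $O(n)$, for all universal formulas. The gap fails for unrestricted formulas with two quantifiers and for flat formulas with three, where $2^{\Theta(\sqrt n)}$ occurs. For unrestricted formulas with four quantifiers, it is undecidable whether polynomial memory suffices.

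## 1 Introduction

HyperLTL [2] expresses requirements that relate several executions of a system. In the unbounded sequential model of Finkbeiner, Hahn, Stenger and Tentrup [1], executions arrive one at a time, and a new one may conflict with any earlier one. They identify memory as the main obstacle in this model. Their optimizations help greatly on some specifications, while others appear to force the monitor to keep almost everything.

For example, observational determinism,
$$\forall\pi\forall\pi'.\ (o_\pi\leftrightarrow o_{\pi'})\ \mathcal W\ \neg(i_\pi\leftrightarrow i_{\pi'}),$$
requires a record for each input sequence seen, and thus up to $2^n$ records. For
$$\forall\pi\forall\pi'.\ \Box(a_\pi\to\neg b_{\pi'}), \tag{1}$$
one trace per position suffices. We ask what separates these cases, what lies between them, and whether a tool can tell them apart before monitoring begins.

*Trace storage.* Let $s_\varphi(n)$ be the size of the largest model of $\varphi$, over traces of length $n$, in which no trace is redundant. For every universal formula, $s_\varphi(n)$ stored traces suffice and $s_\varphi(n)$ bits are necessary (Theorem 1). In the worst case, therefore, no data structure saves more than a factor $O(n)$ over a well-chosen set of observed traces.

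*The gap.* For flat formulas with two universal quantifiers, and for subword formulas with any number of universal quantifiers, $s_\varphi(n)$ is either $n^{O(\log n)}$ or $2^{\Theta(n)}$, and one can decide which (Theorem 3). These fragments contain every specification in Table 1 of [1]. The first also contains every $\forall^2$ formula whose temporal operators are $\bigcirc,\Diamond,\Box$.

The proof rests on an extremal theorem about words (Theorem 2). Every set of more than $n^{c\log n}$ words of length $n$ contains a *tame* tuple. Tameness is a regular property, and in our fragments one tame tuple of independent counterexamples can be pumped into exponentially many.

*Limits.* In the first fragment, neither flatness nor the bound of two quantifiers can be dropped (Theorem 4). For general $\forall^4$ formulas, no algorithm distinguishes bounded storage from storage at least $2^{n^{1/3}}$ (Theorem 5).

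*Structure of this Article.* Section 2 defines the logic and the monitors. Section 3 relates memory to redundancy. Section 4 proves the gap theorem, and Section 5 establishes its limits.

*Related Work.* Our notion of redundancy comes from [1]. The algorithm there discards a trace when a single other trace dominates it. Prefix trees [3] and constraint systems [4] compress the stored information, and formula (1) is the example used in [4] against pairwise dominance. Bonakdarpour and Finkbeiner [5] study the cost of evaluating a formula on an already stored set of traces. These works do not classify formulas by the memory they require.

We reduce that question to the growth of cliques in automatic graphs and hypergraphs. For automatic graphs, the existence of an infinite clique is decidable [6], boundedness of cliques was raised in [7], and finite colorability is undecidable [8]. The closest growth dichotomy we know is Mestel's, for lexicographic antichains in regular languages [9]. Clique growth also appears as the zero-error capacity of channels with memory [10].

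We borrow several tools. Lemma 3 adapts the halving argument of Aho, Ullman and Yannakakis [11]. We use Simon's congruence [12], Hébrard's greedy factorization [13] and partially ordered automata [14]. The term *flat* follows Dams [15]. Theorem 5 adapts the Erdős–Hajnal stepping-up idea [16], and, like [8], places machine configurations side by side in one word.

## 2 Sequential Monitoring of HyperLTL

### 2.1 HyperLTL

Let $\Sigma=2^{AP}$. We evaluate a finite trace $t$ as the infinite trace $t\emptyset^\omega$, which is the finite trace semantics of [1]. Thus $\Sigma^n$ also represents all shorter traces. Positions are numbered from 1.

We consider formulas $\varphi=\forall\pi_1\dots\forall\pi_k.\,\psi$ with $k\ge2$. The body $\psi$ is an LTL formula over atoms $a_{\pi_i}$. A finite set of traces is a *model* if every $k$-tuple of its members, with repetitions allowed, satisfies $\psi$. Subsets of models are models.

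A *state formula* is a Boolean combination of arbitrary LTL formulas, each mentioning only one trace variable.

**Definition 1.** The *flat* bodies are given by
$$\psi::=\beta\mid\psi\wedge\psi\mid\psi\vee\psi\mid\bigcirc\psi\mid\alpha\,\mathcal U\,\psi\mid\alpha\,\mathcal W\,\psi .$$
Here $\alpha$ is a state formula, and $\beta$ is built from state formulas using Boolean connectives and $\bigcirc,\Diamond,\Box$.

A *subword* body is a Boolean combination of state formulas and formulas
$$\Diamond(\alpha_1\wedge\bigcirc\Diamond(\alpha_2\wedge\dots\bigcirc\Diamond\alpha_r)),$$
where the $\alpha_i$ are state formulas.

### 2.2 Monitors

A *monitor for length $n$* reads arbitrarily many traces from $\Sigma^n$. After each one, it reports whether the traces read so far form a model. Its *memory* is the binary logarithm of the number of states it can occupy between traces. A randomized monitor must give each verdict correctly with probability at least $2/3$. Running time is unrestricted, and asymptotic constants may depend on $\varphi$.

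## 3 Minimal Trace Storage

**Definition 2.** A trace $t$ of a model $T\subseteq\Sigma^n$ is *redundant* if, for every $V\subseteq\Sigma^n$,
$$(T\setminus\{t\})\cup V\models\varphi\quad\text{implies}\quad T\cup V\models\varphi .$$
The *storage number* $s_\varphi(n)$ is the largest size of a model in $\Sigma^n$ with no redundant trace.

A *probe* is a pair $(t,V)$, where $V$ lists $k-1$ traces and $\{t\}\cup V\not\models\varphi$. A family of probes $(t_i,V_i)_{i\in I}$ is *independent* if $\{t_j:j\in I\}$ is a model and, for each $i$, so is $V_i\cup\{t_j:j\ne i\}$. The $t_i$ are then distinct.

**Lemma 1.** *$s_\varphi(n)$ is the largest size of an independent family of probes over $\Sigma^n$. In particular, it is nondecreasing. A family with at least $k$ members is independent if and only if all its $k$-member subfamilies are.*

*Proof.* In an independent family, $V_i$ witnesses that $t_i$ is not redundant. Conversely, let $V$ witness that $t\in T$ is not redundant. A violating tuple in $T\cup V$ contains $t$ and, since $T$ is a model, between 1 and $k-1$ other traces. List these, with repetitions if necessary, as $V_t$. Then $(t,V_t)$ is a probe and $V_t\cup(T\setminus\{t\})$ is a model. This proves the first claim.

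For the last claim, a violating tuple either uses only traces $t_j$, or uses some $V_i$ and at most $k-1$ traces $t_j$. Either way it involves at most $k$ probes. ∎

**Theorem 1.** *Let $\varphi$ be any universal formula.*

1. *There is a monitor that stores at most $s_\varphi(n)$ traces between inputs and, on a violation, returns a violating tuple of observed traces.*
2. *Every deterministic monitor needs at least $s_\varphi(n)$ bits. Every randomized monitor needs $\Omega(s_\varphi(n))$ bits.*

*Proof.* Start with $T=\emptyset$ and add each new trace to $T$. If $T$ contains a violating tuple, return it. Otherwise delete redundant traces, one at a time, until none remains.

Let $H$ be the full history. Both insertion and deletion preserve the invariant that $T\subseteq H$ and that, for all $V$, the set $T\cup V$ is a model exactly when $H\cup V$ is. This proves the first part.

For the second, take an independent family indexed by $I$, with $|I|=s_\varphi(n)$. For $S\subseteq I$, feed the monitor $\{t_j:j\in S\}$. Continue with $V_i\cup\{t_j:j\neq i\}$. There is a violation exactly when $i\in S$. A deterministic monitor therefore needs $2^{|I|}$ states. A randomized monitor gives a one-way protocol for the index problem on $|I|$ bits, which needs $\Omega(|I|)$ bits of communication [17]. ∎

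By the proof of Lemma 1, each redundancy test is one SAT query of size polynomial in $|T|$ and $n$.

*Example 1.* For formula (1), a nonredundant trace is the only one carrying $a$ or $b$ at some position. Hence $s_\varphi(n)\le n$. Pairwise dominance retains all $\binom n{\lfloor n/2\rfloor}$ traces that have $\lfloor n/2\rfloor$ occurrences of $a$ and none of $b$.

## 4 Deciding the Memory of Flat and Subword Formulas

### 4.1 From Formulas to Automata

Encode a probe of length $n\ge1$ by a word of length $n$. Each position records the letters of the $k$ traces, a flag for the first position, and the truth values on each trace of the finitely many single-trace formulas needed below. These truth values can be checked from right to left, and being a probe is an LTL condition. So the encodings form an effectively regular language.

Fix a deterministic automaton $\mathcal A$ for it, with transition set $\Delta$. We identify probes with the accepting paths of $\mathcal A$, written as words over $\Delta$.

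A letter of $\Delta^k$ is a *column*. We read a $k$-tuple of equally long words as a word of columns, whose *rows* are the given words. A nondeterministic automaton is *partially ordered* if its only cycles are self-loops.

**Lemma 2.** *One can compute a regular language $\mathcal L\subseteq(\Delta^k)^*$ that contains a $k$-tuple of probes exactly when it is independent. For flat or subword $\psi$, one can also compute $N\ge 1$ such that, respectively:*

1. *$\mathcal L$ is accepted by a partially ordered automaton with $N$ states;*
2. *membership in $\mathcal L$ depends only on the set of scattered subwords of length at most $N$.*

*Proof.* Independence of $k$ probes is a conjunction of instances of $\psi$, and so lies in the same fragment as $\psi$. Treat the recorded truth values as atoms, and let $\bot$ be their valuation on the padding. For a formula $\chi$, put $L(\chi)=\{w:w\bot^\omega\models\chi\}$. Let $\mathcal L$ be this language for the conjunction.

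*Flat bodies.* In a formula $\beta$, replace $\Box$ by $\neg\Diamond\neg$ and push $\bigcirc$ into the state formulas. Take sets of $\Diamond$-subformulas as states. Allow a transition $S\to S'$ on column $e$ when, for each subformula $\Diamond\chi$,
$$\Diamond\chi\in S\iff \chi\text{ is true under }(e,S)\ \text{ or }\ \Diamond\chi\in S'.$$
Then $S'\subseteq S$, so the automaton is partially ordered. The final state is the set of subformulas true on $\bot^\omega$. Since $e$ and $S'$ determine $S$, every accepting run carries the correct truth values. A fresh initial state checks $\beta$ on the first transition, and is final if $\bot^\omega\models\beta$.

Partially ordered automata are closed under union and intersection. If $A$ is the set of columns satisfying $\alpha$, then
$$L(\alpha\,\mathcal U\chi)=A^*L(\chi),\qquad L(\bigcirc\chi)=\Delta^kL(\chi)\cup(L(\chi)\cap\{\varepsilon\}).$$
Both operations preserve partial order. Finally, $\alpha\,\mathcal W\chi\equiv\alpha\,\mathcal U\chi\vee\Box\alpha$.

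*Subword bodies.* Replace each top-level state formula $\alpha$ by $\Diamond(\mathit{first}\wedge\alpha)$. The formula now depends only on the subwords of $w\bot^\omega$ up to some length $N$. Those are determined by the subwords of $w$ up to length $N$. ∎

### 4.2 Tame Words

In this subsection and the next, $\mathcal A$, $k\ge 2$ and $N\ge1$ are arbitrary. Constants depend only on them, and $n\geq2$.

A column is *diagonal* if its entries are equal. A set $E$ of columns is *closed* if, with each column $e$, it contains every column whose entries are among those of $e$. Let $D(E)\subseteq\Delta$ be the set of entries occurring in $E$. A word is *$E$-rich* if it is a product of $N$ factors that each contain every column of $E$.

**Definition 3.** For nonempty closed $E$, we define *$E$-blocks* by induction on $|E|$. An $E$-block is a word
$$L_1\cdots L_N\ C\ R_1\cdots R_N\in E^*$$
such that:

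- its rows are paths with a common first state and a common last state;
- the *core* $C$ is $E$-rich;
- each *margin* $L_i$ or $R_i$ contains every diagonal column of $E$, and is a product of diagonal columns and $E'$-blocks with $E'\subsetneq E$.

A word is *tame* if it is a product of diagonal columns and blocks.

By induction on $|E|$, the blocks, and hence the tame words, form an effectively regular language.

### 4.3 Large Sets Contain Tame Tuples

The margins will be obtained by the pigeonhole principle. The cores are harder, because one tuple must be rich on all of them at once. The next two lemmas turn a failure of this requirement into a restriction on a large subset.

A *box* in $X^k$ is a product of $k$ subsets of $X$, called its sides.

**Lemma 3.** *Let $P,Q\subseteq X^k$ be disjoint unions of at most $p$ and $q$ boxes, in the sense that $P\cap Q=\emptyset$; the boxes within each union may overlap. Then $X$ has a partition into $(p+1)^{O(\log(q+2))}$ classes such that, for every class $Y$, the set $Y^k$ misses $P$ or misses $Q$.*

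*Proof.* If $Q$ has no boxes, use one class. Otherwise, note that two disjoint boxes have disjoint sides in some coordinate. So each box of $P$ has a side that is disjoint from the corresponding side of at least a $1/k$ fraction of the boxes of $Q$. Choose such a side for each box of $P$.

The elements outside all chosen sides form a class whose $k$-th power misses $P$. For a chosen side $Y$, at most $(1-1/k)q$ boxes of $Q$ meet $Y^k$, and we recurse inside $Y$. The recursion has depth $O(\log(q+2))$ and branching at most $p+1$. Shrink the resulting cover to a partition. ∎

A *test* is a pair $(e,C)$ of a column and an interval. A tuple *passes it at position $t$* if $t\in C$ and its column at $t$ is $e$.

**Lemma 4.** *Let $X\subseteq\Delta^n$. Suppose no tuple in $X^k$ passes tests $\tau_1,\dots,\tau_r$ at strictly increasing positions. Then there are $Y\subseteq X$ with $|Y|\ge|X|\,n^{-O(r^2\log n)}$ and cuts*
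$$0=c_0\le c_1\le\dots\le c_r=n+1$$
*such that, for each $j$, no tuple in $Y^k$ passes $\tau_j$ strictly between $c_{j-1}$ and $c_j$.*

*Proof.* We choose the cuts in order while shrinking $X$. Before choosing $c_j$, we maintain that no tuple passes $\tau_j,\dots,\tau_r$ at increasing positions after $c_{j-1}$. For $j=r$, this is the required conclusion for the last test.

Let $j<r$. For $c_{j-1}\le t\le n$, define:

- $P_t$, the tuples that pass $\tau_j$ somewhere in $(c_{j-1},t]$;
- $Q_t$, the tuples that pass $\tau_{j+1},\dots,\tau_r$ at increasing positions after $t$.

These sets are disjoint by the invariant. Prescribing columns at given positions defines a box, so they are unions of at most $n$ and $n^r$ boxes. Apply Lemma 3 for each $t$.

For $x\in X$, let $t(x)$ be the least $t$ for which the $k$-th power of the class of $x$ misses $Q_t$. It exists because $Q_n=\emptyset$. Record $t(x)$, the class of $x$ at $t(x)$ and, if $t(x)>c_{j-1}$, its class at $t(x)-1$. There are $n^{O(r\log n)}$ records. Keep the words with the most frequent record, and let $c_j$ be their common value $t(x)$.

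The remaining tuples avoid $Q_{c_j}$, which is the next invariant. If $c_j>c_{j-1}$, they avoid $P_{c_j-1}$ by minimality. So none passes $\tau_j$ strictly between the two cuts. ∎

Let $X$ be a nonempty set of paths of length $n$. For an interval $I$, let $E(X,I)$ be the closed set of columns that tuples from $X^k$ have in $I$. A position is *fixed* if all members of $X$ agree there.

A *plan* for $I$ partitions $I$ into fixed positions and *nodes*. A node is an interval $J$ with a closed *label* $E\supseteq E(X,J)$. It is divided into $N$ left margins, a possibly empty core, and $N$ right margins, subject to three conditions:

- All members of $X$ enter $J$ in the same state, and all leave it in the same state.
- Each margin has, for every $d\in D(E)$, a fixed position with value $d$.
- Each margin has its own plan, with all labels strictly contained in $E$.

We count nested nodes as nodes of the plan. The cores are pairwise disjoint, and every position outside them is fixed. A plan remains valid when $X$ shrinks. Given a plan for $[1,n]$, any tuple that is rich on every core, for the respective label, is tame.

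**Lemma 5.** *There is a constant $\kappa$ with the following property. For all $X$, $I$ and closed $E\supseteq E(X,I)$, some subset of $X$ of size at least $|X|\,n^{-O(1)}$ has a plan for $I$ with at most $\kappa$ nodes and all labels contained in $E$.*

*Proof.* We use induction on $|E|$. An empty interval has the empty plan. Otherwise, call a factor *complete* if it contains all of $D(E)$. For $x\in X$, repeatedly cut the shortest complete prefix off $x[I]$. Each such prefix is an incomplete factor followed by a single position.

If fewer than $2N$ prefixes are obtained, $x[I]$ is divided into fewer than $2N$ single positions and at most $2N$ incomplete factors.

Otherwise, take the first $N$ prefixes as left margins. Cut $N$ shortest complete suffixes off the right end as right margins. They do not overlap the left margins, since $2N$ disjoint complete factors exist. Each margin consists of a single position and an incomplete factor.

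Record the case, the boundaries, the values at the single positions, and one missing element of $D(E)$ for each incomplete factor. In the second case, also record the states at both ends of $I$ and one position of each $d\in D(E)$ in each margin. There are $n^{O(1)}$ records. Keep the words with the most frequent one.

For the interval $I'$ of each incomplete factor, we now have $E(X,I')\subsetneq E$. Apply the induction hypothesis to these at most $2N$ intervals in turn. In the first case, concatenate the resulting plans and the fixed positions. In the second, make $I$ a node with label $E$. The recursion has bounded depth and branching, which gives both bounds. ∎

**Theorem 2.** *There is a constant $c$ such that every set of more than $n^{c\log n}$ paths of length $n$ in $\mathcal A$ contains $k$ distinct paths forming a tame tuple.*

*Proof.* Let $X$ be the set. Shrink it by Lemma 5 to obtain a plan for $[1,n]$. As long as no tuple is rich on all cores, we shrink $X$ further and remove a node as follows.

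*Finding a core to split.* If some core is empty, select it. Otherwise, go through the cores from left to right. For a core $C$ with label $E$, list the tests $(e,C)$ for all $e\in E$, and repeat that list $N$ times. A tuple passing the combined list at increasing positions would be rich on every core. So Lemma 4 applies, and we replace $X$ by the subset it provides.

Select the first core $C$ whose last test $\tau_{j'}$ has $c_{j'}>\max C$. It exists because the last cut is $n+1$. If $\tau_j$ is its first test, then $c_{j-1}<\min C$ by the choice of $C$. The cuts thus divide $C$ into cut positions and at most $N|E|$ intervals. On each such interval $I'$, some column of $E$ occurs in no tuple, so $E(X,I')\subsetneq E$.

*Removing the node.* Fix the cut positions in $C$, losing a constant factor of $X$. Apply Lemma 5 to each $I'$ with the set $E(X,I')$. Replace the node by these plans, the cut positions, and the existing plans of its margins. The result is a plan: the new labels are strictly contained in $E$, and fixed positions remain fixed.

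*Termination.* Each round removes one node and adds at most $B=N|\Delta|^k\kappa$ nodes with smaller labels. So the integer
$$\sum_{\text{nodes}}(B+1)^{|\text{label}|}$$
strictly decreases. Its initial value is bounded by a constant. That constant bounds both the number of rounds and the number of nodes at any time, so the number of tests is bounded too. Altogether we lose a factor $n^{O(\log n)}$. For large enough $c$, at least two paths remain throughout.

At the end, some tuple is rich on all cores, and hence tame. Two remaining paths have different values $a,b$ at some position, which must lie in a core. The label of that core contains $\{a,b\}^k$. The tuple contains all these columns, so its rows are pairwise distinct. ∎

*Example 2.* Require that distinct traces satisfy exactly one of $\Diamond(a_\pi\wedge b_{\pi'})$ and $\Diamond(b_\pi\wedge a_{\pi'})$. A tame pair contains the mirror image of each of its columns, so it satisfies both formulas or neither. Theorem 2, for a one-state automaton over $\Sigma$, bounds the size of every model by $n^{O(\log n)}$.

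### 4.4 Pumping Tame Tuples

We return to $\mathcal A$, $\mathcal L$ and $N$ from Section 4.1.

**Lemma 6.** *Suppose an $E$-block exists. If $q$ is the source of a transition in $D(E)$ and $p$ is the target of one, there is a path from $q$ to $p$ over $D(E)$.*

*Proof.* Follow a row of the block from an occurrence of the first transition in $L_1$ to an occurrence of the second in $R_N$. ∎

**Lemma 7.** *Let $\psi$ be flat with $k=2$, or a subword body. If some independent $k$-tuple of probes is tame, then $s_\varphi(n)=2^{\Omega(n)}$.*

*Proof.* By Lemma 1, it suffices to construct $2^{\Omega(m)}$ probes of a common length $O(m)$, any $k$ of which are independent.

*Flat bodies.* Fix an accepting run of the partially ordered automaton on the tame pair. It changes state fewer than $N$ times. Among any $N$ disjoint factors, one is therefore *idle*, meaning that it is read entirely by self-loops. At either end of an idle factor, we may insert any word over its columns and still have an accepting run. Any number of these insertions can be made simultaneously.

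In each outermost block, choose idle margins $L_i$ and $R_j$. Call the factor strictly between them a *window*. Repeat this recursively for the blocks in $L_1,\dots,L_i$ and $R_j,\dots,R_N$. The resulting windows are disjoint, and the two rows agree outside them.

Consider a window $w$ of an $E$-block. Margins are products of diagonal columns and blocks, so the rows $w_0,w_1$ of $w$ run from a common state $p$ to a common state $q$. Lemma 6 gives a return path $z$ from $q$ to $p$ over $D(E)$. For $\sigma\in\{0,1\}^m$, replace the window by
$$w_{\sigma_1}\,z\cdots z\,w_{\sigma_m}\ z\ w_{\sigma_m}\,z\cdots z\,w_{\sigma_1}.$$
Do this in every window, with the same $\sigma$. The result is an accepting path $x_\sigma$ whose length is $O(m)$ and does not depend on $\sigma$.

Let $\sigma$ precede $\tau$ lexicographically. The two palindromic index sequences read $(0,1)$ at both their first and their last difference. In the pair $(x_\sigma,x_\tau)$, the window $w$ has therefore become
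$$d\;w\;f\;w\;d'.$$
Here $d,d'$ consist of diagonal columns of $E$, and $f\in E^*$ because $E$ is closed.

The core has an idle factor containing all of $E$. Write $w=w'w''$, where $w'$ ends with this factor. The displayed word arises from $w$ by three permitted insertions: $d$ after $L_i$, the word $w''fw'$ after $w'$, and $d'$ before $R_j$. Hence $(x_\sigma,x_\tau)\in\mathcal L$, and the $2^m$ probes are pairwise independent.

*Subword bodies.* We need a set of words in $\{1,\dots,k\}^m$ such that every ordered $k$-tuple of distinct members reads $(1,\dots,k)$ in some coordinate. For $M$ random words, the failure probability is at most $M^k(1-k^{-k})^m$. So such a set exists with $M=2^{\Omega(m)}$.

Let $w$ be an outermost $E$-block with rows $w_1,\dots,w_k$, and let $z$ be a return path from Lemma 6. For each $\sigma$ in the set, replace every such block by $w_{\sigma_1}z\cdots z\,w_{\sigma_m}$. This gives a probe $x_\sigma$.

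For $k$ distinct choices of $\sigma$, the block $w$ becomes a word over $E$ having $w$ as a factor. Both words are $E$-rich, so their subwords of length at most $N$ are exactly the words in $E^{\le N}$. Having the same such subwords is preserved by concatenation. By Lemma 2, the new tuple belongs to $\mathcal L$. ∎

### 4.5 The Gap Theorem

**Theorem 3.** *Let $\varphi$ be a flat formula with two universal quantifiers, or a subword formula with any number of universal quantifiers. Exactly one of the following holds, and it is decidable which.*

1. *$s_\varphi(n)\le n^{O(\log n)}$. The monitor of Theorem 1 stores at most this many traces and returns observed counterexamples.*
2. *$s_\varphi(n)=2^{\Theta(n)}$. Every monitor, deterministic or randomized, needs $2^{\Omega(n)}$ bits.*

*Proof.* The tame words in $\mathcal L$ whose rows are probes form an effectively regular language. Test it for emptiness. If it is empty, Lemma 1 and Theorem 2 give $s_\varphi(n)\le n^{c\log n}$. Otherwise Lemma 7 applies, and $s_\varphi(n)\le|\Sigma|^n$ always holds. Theorem 1 gives the statements about monitors. ∎

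## 5 Beyond the Two Fragments

Let $m_\varphi(n)$ be the largest size of a model of $\varphi$ in $\Sigma^n$. The next lemma lets us work with this simpler quantity.

**Lemma 8.** *From a universal formula $\varphi$, one can compute $\varphi'$ with the same quantifiers and $s_{\varphi'}=m_\varphi$. If $\varphi$ is flat, so is $\varphi'$.*

*Proof.* Add a fresh proposition $f$ and the conjunct
$$\Big(\Box\bigwedge_{a\in AP}(a_{\pi_1}\leftrightarrow a_{\pi_2})\Big)\to(f_{\pi_1}\leftrightarrow f_{\pi_2}).$$
Take a model of $\varphi$, with $f$ false everywhere. No trace is redundant, because its copy with $f$ initially true conflicts with it alone.

Conversely, two traces of a model of $\varphi'$ that agree on $AP$ also agree on the initial value of $f$. The body cannot distinguish them, so either is redundant. A model without redundant traces therefore projects injectively to a model of $\varphi$. ∎

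### 5.1 Intermediate Memory

**Theorem 4.** *There are a $\forall^2$ formula and a flat $\forall^3$ formula whose storage numbers are $2^{\Theta(\sqrt n)}$.*

*Proof.* Use propositions $a$ and $\#$. A *segment* starts at a position marked $\#$ and extends to just before the next mark, if there is one. Write $e$ for $a_\pi\leftrightarrow a_{\pi'}$ and $e'$ for $a_\pi\leftrightarrow a_{\pi''}$. Define
$$
\begin{aligned}
\theta&=\#_\pi\wedge\Box(\#_\pi\leftrightarrow\#_{\pi'})\wedge\big(e\ \mathcal W\ (\#_\pi\wedge\neg e)\big),\\
\mathit{diff}(e)&=\neg e\vee\bigcirc\big(\neg\#_\pi\ \mathcal U\ (\neg\#_\pi\wedge\neg e)\big),\\
\varphi_2&=\forall\pi\forall\pi'.\ \theta\wedge\Box\big(\neg e\to\Box(\#_\pi\to\mathit{diff}(e))\big),\\
\varphi_3&=\forall\pi\forall\pi'\forall\pi''.\ \theta\wedge\big(\Box e\vee(e'\,\mathcal U\,\neg e)\vee(e\ \mathcal U\,(\neg e\wedge\mathit{diff}(e')))\big).
\end{aligned}
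$$
By $\theta$, the traces share their segments, and two traces first differ at the start of a segment. Formula $\varphi_2$ requires them to differ in all later segments. Formula $\varphi_3$ is flat. It says that if $\pi''$ diverges from $\pi$ before $\pi'$ does, then $\pi''$ differs from $\pi$ in the segment where $\pi'$ diverges.

For $\sigma\in\{0,1\}^d$, take the trace whose $j$-th segment has $a$-values $\sigma_j\sigma_{j-1}\cdots\sigma_1$. These $2^d$ traces have length $d(d+1)/2$ and form a model of both formulas.

Conversely, the prefix tree of a model of either formula is binary and branches only at segment starts. Consider two distinct vertices that branch at the same segment. Any trace below the first differs, within this segment, from any trace below the second. For $\varphi_2$ this is immediate. For $\varphi_3$, take the two traces as $\pi,\pi''$, and take $\pi'$ from the other branch of the first vertex.

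So at most $2^\ell$ vertices branch at a segment with $\ell$ positions in $[1,n]$. A segment with $\ell\le\sqrt n$ adds at most $2^{\sqrt n}$ branches. There are at most $\sqrt n$ longer segments, and each at most doubles the number of branches. The model therefore has at most $2^{\sqrt n}(1+n2^{\sqrt n})$ traces. Apply Lemma 8. ∎

### 5.2 Undecidability

We use Kamp's theorem: every first-order property of $\omega$-words with order translates effectively into LTL [18]. In this subsection, only segments followed by another mark are counted.

**Lemma 9.** *From a $\forall^k$ formula $\chi$, one can compute a $\forall^{k+1}$ formula $\chi^\uparrow$ such that:*

1. *if all models of $\chi$ have size at most $B$, all models of $\chi^\uparrow$ have size at most $2^B$;*
2. *if $m_\chi(\ell)\ge d\geq1$, then $m_{\chi^\uparrow}(d\ell+1)\ge2^d$.*

*Proof.* Add fresh segment marks and a fresh proposition $b$. Require that all traces agree except on $b$, and that distinct traces differ in every segment. For $x\ne y$, let $g(x,y)$ be the trace whose $j$-th letter is the $AP$-letter at the first difference of $x$ and $y$ in segment $j$. For all $x$ and all $y_1,\dots,y_k\ne x$, require further:

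- $(g(x,y_1),\dots,g(x,y_k))$ satisfies the body of $\chi$;
- if $y_1$ and $y_2$ first differ from $x$ at different positions, then $g(x,y_1)\ne g(x,y_2)$.

These conditions are first-order. Segment starts represent the positions of $g(x,y)$, and the positions after all marks represent its padding.

In a model, $\{g(x,y):y\ne x\}$ is a model of $\chi$ for each $x$. Under the hypothesis of part 1, every path of the binary prefix tree thus has at most $B$ branching vertices. This gives the bound $2^B$.

For part 2, take a model $\{g_1,\dots,g_d\}\subseteq\Sigma^\ell$. For $\sigma\in\{0,1\}^d$, let $x_\sigma$ have $\ell$ segments of length $d$. Position $i$ of segment $j$ carries the letter $g_i[j]$ and the $b$-value $\sigma_i$. Then $g(x_\sigma,x_\tau)=g_i$, where $i$ is the first index with $\sigma_i\neq\tau_i$. All requirements hold. ∎

**Theorem 5.** *From a deterministic Turing machine $M$, one can compute a $\forall^4$ formula $\varphi$ such that $s_\varphi$ is bounded if $M$ halts on the empty tape, and otherwise $s_\varphi(n)\ge2^{n^{1/3}}$ for all large $n$. Hence it is undecidable whether a $\forall^4$ formula has monitors with polynomial memory, and likewise with memory $n^{O(\log n)}$.*

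*Proof.* We first construct a $\forall^2$ formula $\chi$. It requires all traces to share their segments, and each segment of a trace to be empty or to hold a configuration of $M$. A *phase* of a trace is a maximal run of nonempty segments. Write $g\to h$ if both of the following hold:

- Some phase of $g$ holds the initial configuration in all its segments.
- Every phase of $g$ contains a phase of $h$ in which, segment by segment, $h$ holds the successor of the configuration of $g$.

This relation is first-order. Let $\chi$ also require $g\to h$ or $h\to g$ for all distinct $g,h$.

Every tournament has a Hamiltonian path, so a model of size $r\ge2$ can be ordered as $g_1\to\dots\to g_r$. Start with an initial phase of $g_1$ and choose nested phases of $g_2,\dots,g_r$. In a segment of the innermost phase, the traces hold the first $r$ configurations of $M$. If $M$ halts, the model size is therefore bounded.

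Suppose instead that $M$ has the infinite run $\gamma_0,\gamma_1,\dots$. Use $2^d$ segments of length $O(d)$, indexed by $\beta\in\{0,1\}^d$ in lexicographic order. For $1\le i\le d$, let segment $\beta$ of $g_i$ be empty if $\beta_i=0$, and let it hold $\gamma_{\beta_1+\dots+\beta_{i-1}}$ otherwise.

The phases of $g_i$ are obtained by fixing $\beta_1,\dots,\beta_{i-1}$ and setting $\beta_i=1$. The all-zero prefix gives an initial phase. For $j>i$, further setting $\beta_{i+1}=\dots=\beta_{j-1}=0$ and $\beta_j=1$ gives a phase of $g_j$ with the successor configuration. Hence $g_i\to g_j$, and $\chi$ has a model of size $d$ and length $O(d2^d)$.

Apply Lemma 9 twice. If $M$ halts, model sizes remain bounded. Otherwise, for every $d$ there is a model of size $2^{2^d}$ and length $O(d^24^d)$. The largest $d$ that fits in length $n$ satisfies $2^d=\Omega(\sqrt n/\log n)$. Lemma 8 and Theorem 1 complete the proof. ∎

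## 6 Conclusion

For universal HyperLTL, the number of nonredundant traces determines the memory of sequential monitoring up to a factor linear in the trace length. For flat formulas with two quantifiers and for subword formulas, this number is at most quasi-polynomial or else exponential, and an emptiness test on a finite automaton decides which. Outside these fragments, intermediate growth occurs, and with four unrestricted quantifiers the question is undecidable.

We have not determined whether $n^{O(\log n)}$ is the best bound in Theorem 3, or the complexity of the decision problem. Our results also leave open whether exponential memory can be recognized for all $\forall^2$ formulas.
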